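\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ai}{a_{i_1,\ldots,i_d}}
\newcommand{\sumi}{\sum_{1\leq i_1,\ldots,i_d\leq n}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{An elementary proof of two-sided moment estimates for nonnegative chaoses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Meller's two-sided estimates for moments and tails of chaoses of order $d$ with nonnegative coefficients. The generating variables are independent, nonnegative, have mean one and satisfy $\|X_i\|_{2p}\leq 2^k\|X_i\|_p$ for some $k\geq1$ and all $p\geq 1$. The lower moment bound follows by conditioning on one event, and the upper one by comparing consecutive integer moments. Neither the case of log-concave tails nor decoupling inequalities are used. For decoupled chaoses the constant in the upper moment bound is $(48k)^{kd}$, and for integer $k$ no constant below $(k/e)^{kd}$ is possible.

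\medskip
\noindent\textbf{\textit{AMS MSC 2010:}} 60E15
\end{abstract}

\section{Introduction}

This note concerns the size of the moments of a tetrahedral chaos
\[
S=\sumi \ai X_{i_1}\cdots X_{i_d}
\]
and of its decoupled counterpart. The coefficients are nonnegative and vanish whenever two indices coincide. The variables $X_i$ are independent and nonnegative, and for some $k\geq 1$ they satisfy
\begin{equation}\label{MC}
\|X_i\|_{2p}\leq 2^k\|X_i\|_p\qquad\text{for all }p\geq 1.
\end{equation}

For $d=1$ sharp estimates, with no need for \eqref{MC}, are due to Lata{\l}a \cite{L}. Lata{\l}a and {\L}ochowski \cite{LL} treated every order $d$ for nonnegative variables with logarithmically concave tails, and Meller \cite{M} extended their formula to all nonnegative variables satisfying \eqref{MC}. His proof, the only one we know of, is a reduction to \cite{LL}. With the help of a convexification lemma from \cite{LT}, each variable is coupled with a product of $k$ variables with log-concave tails. The theorem of \cite{LL} is then applied in order $kd$, and the resulting supremum is compared with the desired one. The undecoupled case relies in addition on the decoupling theorem of \cite{PM}. A comparison with products also underlies the recent estimates for symmetric variables in \cite{M2}.

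Our aim is to prove the theorems of \cite{M} directly, using only the inequalities of H\"older, Minkowski, Jensen and Markov. Write $S=P(X_1,\ldots,X_n)$. Since $P$ is affine in each variable, its mean under any product measure is the value of $P$ at the vector of means. We use this fact twice. Conditioning on $\{X_i\geq v_i\text{ for all }i\}$ gives the lower bound. Weighting by a monomial $\prod_i X_i^{m_i}$ of $S^j$ changes the mean of $X_i$ to $\E X_i^{m_i+1}/\E X_i^{m_i}$, and this bounds $\E S^{j+1}/\E S^j$. What remains is a question about a single random variable: a ratio of consecutive moments has to be compared with a quantile.

The ingredients have a history. For Bernoulli variables, estimating a moment by the preceding one times a maximal conditional expectation is the method of Janson, Oleszkiewicz and Ruci\'nski \cite{JOR}; see also Harel, Mousset and Samotij \cite{HMS}. Ratios of consecutive moments appear in the assumptions of the upper bounds for polynomials proved by Schudy and Sviridenko \cite{SS}. Lower bounds that force the coordinates above prescribed levels are standard, see e.g.\ Gluskin and Kwapie\'n \cite{GK}. The Paley--Zygmund inequality at the level $\|X\|_q/2$ is used in \cite[Lemma 3.1]{M} as well. Our contribution is the observation that, once Lemma \ref{ratio} below is available, the moment recursion leads straight to the formula of \cite{LL,M}.

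\section{Notation and main results}

For $p\geq 1$ we write $\|Y\|_p=(\E|Y|^p)^{1/p}$. Throughout, $a=(\ai)_{i_1,\ldots,i_d\leq n}$ is an array of nonnegative numbers, not all zero. Given nonnegative r.v's $X_i^{(r)}$, $r\leq d$, $i\leq n$, we define for $t\geq 0$
\[
N_i^{(r)}(t)=-\ln\Pro(X_i^{(r)}\geq t),\qquad
B_t^{(r)}=\Big\{v\in\R_+^n\colon \sum_{i=1}^nN_i^{(r)}(v_i)\leq t\Big\},
\]
where $\R_+=[0,\infty)$, and
\begin{equation}\label{norm}
\|a\|_t=\sup\Big\{\sumi\ai\prod_{r=1}^d\big(1+v^{(r)}_{i_r}\big)\colon v^{(r)}\in B_t^{(r)},\ r\leq d\Big\}.
\end{equation}

The three statements below are Theorems 2.1--2.3 of \cite{M}, with explicit constants in the moment bounds.\footnote{We correct two misprints in \cite{M}. There the sets $B_t^{(r)}$ are written as subsets of $\R^n$, which would make \eqref{norm} infinite for $d\geq2$, and the tail bounds have $\|a\|_p$ in place of $\|a\|_t$.}

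\begin{thm}\label{dec}
Suppose that $X_i^{(r)}$, $r\leq d$, $i\leq n$, are independent nonnegative r.v's of mean one satisfying \eqref{MC}, and let
\[
S=\sumi\ai X^{(1)}_{i_1}\cdots X^{(d)}_{i_d}.
\]
Then for every $p\geq1$,
\[
(2e)^{-d}\|a\|_p\leq\|S\|_p\leq(48k)^{kd}\|a\|_p .
\]
\end{thm}

\begin{thm}\label{tails}
In the setting of Theorem \ref{dec} there are positive constants $c,C$, depending only on $k$ and $d$, such that for every $t\geq0$,
\begin{equation}\label{tail}
\Pro(S\geq C\|a\|_t)\leq e^{-t},\qquad \Pro(S\geq c\|a\|_t)\geq\min(c,e^{-t}).
\end{equation}
\end{thm}

For a single sequence $X_1,\ldots,X_n$ we put $N_i(t)=-\ln\Pro(X_i\geq t)$ and define $\|a\|_t$ by \eqref{norm} with $N_i^{(r)}=N_i$ for all $r$. The symmetry of the array, assumed in \cite{M}, will not be needed.

\begin{thm}\label{undec}
Suppose that $X_1,\ldots,X_n$ are independent nonnegative r.v's of mean one satisfying \eqref{MC}, and that $\ai=0$ unless $i_1,\ldots,i_d$ are distinct. Let $S=\sum\ai X_{i_1}\cdots X_{i_d}$. Then for every $p\geq1$,
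\[
(2e)^{-d}\|a\|_p\leq\|S\|_p\leq(48kd)^{kd}\|a\|_p ,
\]
and \eqref{tail} holds for every $t\geq 0$ with positive constants depending only on $k$ and $d$.
\end{thm}

\section{Preliminaries}

We need two facts about one random variable. The first is a form of the Paley--Zygmund inequality.

\begin{lem}\label{PZ}
If $Z\geq0$, $q\geq1$ and $0<\|Z\|_{2q}\leq A\|Z\|_q<\infty$, then
\[
\Pro\big(Z\geq\tfrac12\|Z\|_q\big)\geq(2A)^{-2q}.
\]
\end{lem}

\begin{proof}
Call this event $E$. By the Minkowski and Cauchy--Schwarz inequalities,
\[
\tfrac12\|Z\|_q\leq\|Z\mathbf 1_E\|_q\leq\|Z\|_{2q}\Pro(E)^{1/(2q)}\leq A\|Z\|_q\Pro(E)^{1/(2q)}.\qedhere
\]
\end{proof}

Now let $X\geq0$ have mean one and satisfy \eqref{MC}. Applying \eqref{MC} $\lceil\log_2(s/q)\rceil$ times we get
\begin{equation}\label{growth}
\|X\|_s\leq(2s/q)^k\|X\|_q\qquad\text{for }s\geq q\geq1.
\end{equation}
In particular all moments of $X$ are finite. Put
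\[
N(t)=-\ln\Pro(X\geq t),\qquad \rho(m)=\frac{\E X^{m+1}}{\E X^m},\quad m=0,1,\ldots,
\]
with the convention $X^0=1$. The next lemma will be used with $\lambda=1$ for decoupled chaoses and with $\lambda=d$ for undecoupled ones.

\begin{lem}\label{ratio}
For every integer $m\geq0$ and every $\lambda\geq1$ there is $v\geq0$ such that
\[
N(v)\leq m/\lambda\qquad\text{and}\qquad\rho(m)\leq(48k\lambda)^k(1+v).
\]
\end{lem}

\begin{proof}
For $m=0$ take $v=0$. For $m\geq1$, H\"older's inequality and \eqref{MC} give
\[
\E X^{m+1}=\E(X^{m-1}X^2)\leq\|X\|_m^{m-1}\|X\|_{2m}^2\leq4^k\|X\|_m^{m+1},
\]
that is, $\rho(m)\leq4^k\|X\|_m$. Let $q=m/(3k\lambda)$.

If $q<1$, take $v=0$. Then $N(v)=0$, and $\|X\|_m\leq(2m)^k\leq(6k\lambda)^k$ by \eqref{growth}.

If $q\geq1$, take $v=\frac12\|X\|_q$. Then $N(v)\leq2q(k+1)\ln2\leq3kq=m/\lambda$ by Lemma \ref{PZ}, and $\|X\|_m\leq(6k\lambda)^k\cdot2v$ by \eqref{growth}.

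In both cases $\rho(m)\leq2(24k\lambda)^k(1+v)$, which suffices since $k\geq1$.
\end{proof}

\section{Proofs of the theorems}

Both kinds of chaos have the form $S=P(X)$, where $X=(X_i)_{i\in I}$ is a finite family of independent nonnegative r.v's with mean one and finite moments, and $P$ is a homogeneous polynomial of degree $d$ which has nonnegative coefficients and is affine in each variable. In the decoupled case $I$ consists of the $dn$ pairs $(r,i)$. Let $N_i$ and $\rho_i$ be the functions associated with $X_i$ as in Section 3, and write $1+v=(1+v_i)_{i\in I}$.

\begin{lem}\label{two}
For $S=P(X)$ as above the following hold.
\begin{itemize}
\item[(i)] If $v\in\R_+^I$ and $\sum_iN_i(v_i)\leq s<\infty$, then $\|S\|_p\geq2^{-d}e^{-s/p}P(1+v)$ for all $p\geq1$.
\item[(ii)] For every integer $j\geq0$,
\[
\E S^{j+1}\leq\E S^j\cdot\max_mP\big((\rho_i(m_i))_{i\in I}\big),
\]
where the maximum is over the exponents of the monomials $x^m=\prod_ix_i^{m_i}$ occurring in $P^j$.
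\end{itemize}
\end{lem}

\begin{proof}
(i) The event $E=\{X_i\geq v_i\text{ for all }i\}$ has probability at least $e^{-s}$. Conditionally on $E$ the $X_i$ are still independent, and their means are
\[
u_i=\E(X_i\mid X_i\geq v_i)\geq\max(\E X_i,v_i)\geq(1+v_i)/2 .
\]
Hence, by Jensen's inequality,
\[
\|S\|_p\geq\Pro(E)^{1/p}\,\E(S\mid E)=\Pro(E)^{1/p}P(u)\geq e^{-s/p}2^{-d}P(1+v).
\]

(ii) By independence, $\E(X^m\prod_{i\in J}X_i)=\E X^m\prod_{i\in J}\rho_i(m_i)$ for every $J\subset I$. Therefore
\[
\E(X^mS)=\E X^m\cdot P\big((\rho_i(m_i))_{i\in I}\big).
\]
Multiply this identity by the (positive) coefficient of $x^m$ in $P^j$ and sum over $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dec}]
Let $t\geq0$. If $v^{(r)}\in B_t^{(r)}$ for all $r$, then Lemma \ref{two}(i) applies to $v=(v_i^{(r)})_{r,i}$ with $s=dt$. Taking the supremum we obtain
\begin{equation}\label{low}
\|S\|_p\geq2^{-d}e^{-dt/p}\|a\|_t\qquad\text{for }p\geq1,\ t\geq0,
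\end{equation}
and $t=p$ gives the lower bound.

For the upper bound fix an integer $0\leq j<p$ and a monomial of $P^j$. Its exponents satisfy $\sum_im_i^{(r)}=j$ for each $r$. Lemma \ref{ratio} with $\lambda=1$ provides numbers $v_i^{(r)}\geq0$ such that
\[
\sum_{i=1}^nN_i^{(r)}(v_i^{(r)})\leq j<p,\qquad \rho_i^{(r)}(m_i^{(r)})\leq(48k)^k\big(1+v_i^{(r)}\big).
\]
Thus $v^{(r)}\in B_p^{(r)}$, and the maximum in Lemma \ref{two}(ii) is at most $(48k)^{kd}\|a\|_p$. So
\[
\E S^{j+1}\leq(48k)^{kd}\|a\|_p\,\E S^j\qquad\text{for }j=0,1,\ldots,\lceil p\rceil-1,
\]
and consequently $\|S\|_p\leq\|S\|_{\lceil p\rceil}\leq(48k)^{kd}\|a\|_p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tails}]
We use only \eqref{low}, the inequality $\|a\|_t\geq\E S>0$ (take $v^{(r)}=0$), and the bound $\|S\|_p\leq K\|a\|_p$ for $p\geq1$, where $K=K(k,d)\geq1$.

Let $C=eK$. Then $C\|a\|_t\geq e\|S\|_{\max(1,t)}$, so the first inequality in \eqref{tail} follows from Markov's inequality.

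For the second one, \eqref{low} with $t=2p$ shows that
\[
\|S\|_{2p}\leq K\|a\|_{2p}\leq A\|S\|_p\quad\text{for }p\geq1,\qquad\text{where }A=(2e^2)^dK .
\]
Put $\kappa=2\ln(2A)$, $q=\max(1,t/\kappa)$ and $c=2^{-d-1}e^{-d\kappa}$. Since $t/q\leq\kappa$, \eqref{low} gives $\frac12\|S\|_q\geq c\|a\|_t$. By Lemma \ref{PZ},
\[
\Pro(S\geq c\|a\|_t)\geq e^{-\kappa q}=\min(e^{-\kappa},e^{-t})\geq\min(c,e^{-t}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{undec}]
Given vectors $v^{(1)},\ldots,v^{(d)}$ admissible in \eqref{norm}, let $v_i=\max_rv_i^{(r)}$. Then $\sum_iN_i(v_i)\leq dt$, and $P(1+v)$ is at least the sum in \eqref{norm}. Hence Lemma \ref{two}(i) again yields \eqref{low}, and with it the lower bound.

For an integer $0\leq j<p$, every monomial of $P^j$ has $\sum_im_i=dj$. Lemma \ref{ratio} with $\lambda=d$ gives $v\in\R_+^n$ with $\sum_iN_i(v_i)\leq j<p$ and $\rho_i(m_i)\leq(48kd)^k(1+v_i)$. Choosing $v^{(1)}=\cdots=v^{(d)}=v$ in \eqref{norm} we see that $P(1+v)\leq\|a\|_p$. So Lemma \ref{two}(ii) gives $\E S^{j+1}\leq(48kd)^{kd}\|a\|_p\,\E S^j$, and the upper bound follows by iteration as before. The proof of Theorem \ref{tails} now applies without change.
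\end{proof}

\begin{rem}
A nonnegative variable $Y$ with log-concave tails satisfies \eqref{MC} with $k=1$. Indeed, $\Pro(Y\geq2t)\leq\Pro(Y\geq t)^2$, so $Y/2$ is stochastically dominated by $\min(Y,Y')\leq\sqrt{YY'}$, where $Y'$ is an independent copy of $Y$. Thus the argument above also covers the variables considered in \cite{LL}, normalized to have mean one.
\end{rem}

\begin{rem}
The bound on the constant in Theorem \ref{dec} stated in \cite[Remark 4.2]{M} is $C^{k^3d}k^{6k^2d}d^{kd}$ with a universal $C$. For integer $k$, our upper constant $(48k)^{kd}$ is optimal apart from the value $48$. To see this, take $n=1$, $a_{1,\ldots,1}=1$ and $X_1^{(r)}=Y_r^k/k!$ with independent standard exponential variables $Y_r$. These have mean one, and they satisfy \eqref{MC} by the previous remark. Here $N_1^{(r)}(t)=(k!\,t)^{1/k}$, so by Stirling's formula
\[
\frac{\|S\|_p}{\|a\|_p}=\left(\frac{\Gamma(kp+1)^{1/p}}{k!+p^k}\right)^{d}\longrightarrow\Big(\frac ke\Big)^{kd}\qquad\text{as }p\to\infty .
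\]
\end{rem}

\end{document}
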